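# An Array Gain of Order $M^2/K+\log M$ for Over-the-Air Federated Learning by Coding Across Fading Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated learning (FL), $K$ single-antenna devices deliver the sum of their updates to a base station with $M$ antennas. Under Rayleigh fading with $K\ge M$, a receive beam provides only a bounded array gain, which does little for devices that run on harvested energy. We show that coding across fading rounds removes this limit. Assume independent Rayleigh or Rician block fading, global causal channel knowledge, and no limit on delay. For any fixed rate and large $M$, an online policy with finite batteries then delivers the exact sum of all $K\ge M$ quantized updates with harvested power $O(1/\Gamma)$, where $\Gamma=M^2/K+\log M$. For symmetric Rayleigh fading, fixed power and $M\to\infty$, this determines the computation capacity over all codes as $(1+o(1))\log M$ whenever $K=M^{1+o(1)}$. For larger $K$, we prove a matching converse for arbitrary encoders and receivers that decode linear combinations of codewords one stream at a time. Their capacity is $(2-\alpha+o(1))\log M$ for $K=M^\alpha$ with $1\le\alpha<2$, and $(1+o(1))\log\log M$ for $K\ge M^2$. The policy needs a number of rounds at least exponential in $MK$, and its optimality among unrestricted receivers remains open for these larger $K$.**

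***Index Terms*—Federated learning, over-the-air computation, energy harvesting, array gain, ergodic alignment.**

## I. Introduction

Federated learning (FL) trains a shared model from gradients computed on many devices. The server needs only the sum of these gradients, and a wireless multiple-access channel forms sums by itself. Over-the-air computation (AirComp) uses this fact to aggregate in a time that does not grow with the number of devices [2]. With lattice codes, the sum of quantized updates can be recovered exactly [3].

When devices rely on energy harvesting (EH), transmit energy limits how fast this can be done. A natural remedy is to add antennas at the base station (BS). The authors in [4] jointly design a receive beam and a device schedule, and the authors in [5] identify the beam design with multicast beamforming. Space-time combining is used in [6] to obtain receive diversity without global channel state information (CSI). The authors in [1] bring batteries into the multi-antenna problem and allocate energy across rounds by Lyapunov optimization. In all of these designs, an aggregate is formed within one fading state.

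Information theory offers further tools. Integer-forcing receivers decode several combinations of the codewords [7], and opportunistic scheduling sustains a positive computation rate in large fading networks [8]. The degrees of freedom of AirComp with two multi-antenna receivers are determined in [9]. Closest to our work, ergodic interference alignment pairs fading states whose cross links have opposite signs [10], and computation alignment uses channel variation to create integer combinations at several receivers [11]. These two techniques aim at multiplexing gains. A single sum from single-antenna devices has at most one degree of freedom, so the open issue here is the array gain.

### A. Motivation and Contributions

The work [1] argues that an EH system should be designed over the whole training horizon, and applies this principle to energy. We apply it to the code as well, and ask how much harvested energy the antennas can save.

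The known answers are far apart. The cut-set bound allows a rate of about $\log M$, which corresponds to an array gain of $M$. For $K\ge M$, one beam gives a bounded rate. Decoding every device gives at most about $(M/K)\log K$. To our knowledge, no previous scheme attains the cut-set bound to first order for any fixed load $K/M>1$, and none gives an unbounded array gain for $K\ge M^2$. Our contributions are as follows, for $K\ge M$ and the model of Section II.

- We construct an online policy with array gain of order $\Gamma=M^2/K+\log M$. It matches rounds whose channel matrices differ by a reflection. The idea of matching states comes from [10]. Our reflections are chosen so that the BS can decode up to $M$ partial sums separately and add them without accumulating noise.
- For symmetric Rayleigh fading and $K=M^{1+o(1)}$, we show that the policy attains the cut-set bound to first order. This gives the first-order capacity over all codes at every fixed load.
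- For the same fading, we prove a converse for arbitrary encoders in terms of the number of streams decoded jointly. For receivers that decode one stream at a time, it matches the policy to first order when $K=M^\alpha$ with $\alpha<2$, and when $K\ge M^2$. For these receivers, the polynomial array gain therefore lasts until $K\approx M^2$.

These are capacity results. Like [10], the policy has a very long delay, and we make no claim for short horizons.

### B. Organization and Notation

Section II gives the model, and Section III relates the aggregation rate to learning. Section IV presents the policy, Section V the converse bounds, and Section VI a comparison with benchmarks. Section VII concludes, and the Appendix contains the proofs.

Logarithms are natural, and rates are in nats per complex symbol. We write $H(\cdot)$ for entropy, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\boldsymbol e_k$ for a standard basis vector.

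## II. System Model

### A. FL Model

The BS minimizes $F(\boldsymbol w)=\frac1K\sum_kF_k(\boldsymbol w)$ over $\boldsymbol w\in\mathbb R^d$, where device $k$ holds $F_k$. In each iteration, the BS broadcasts the model over an error-free downlink and collects the sum of all $K$ quantized gradients. Unlike in [1], one aggregation may span many fading rounds.

### B. Over-the-Air Gradient Aggregation

An aggregation occupies $T$ rounds of $n$ symbols each. Put $N=nT$. In round $t$, device $k$ sends $\boldsymbol x_k^t\in\mathbb C^n$ and the BS receives

$$\boldsymbol Y^t=\sum_{k=1}^K\boldsymbol h_k^t(\boldsymbol x_k^t)^{\mathsf T}+\boldsymbol Z^t,\qquad \boldsymbol h_k^t=\bar{\boldsymbol h}_k+\sigma_k\boldsymbol g_k^t. \tag{1}$$

The line-of-sight vectors $\bar{\boldsymbol h}_k\in\mathbb C^M$ and the scales $\sigma_k>0$ are fixed. All entries of the noise matrices $\boldsymbol Z^t$ and of $\boldsymbol G^t=[\boldsymbol g_1^t,\ldots,\boldsymbol g_K^t]$ are independent $\mathcal{CN}(0,1)$.

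Device $k$ has a message $u_k$. The messages are independent and uniform on a finite abelian group $\mathbb G$ chosen by the designer, and the BS wants $u=\sum_ku_k$.

The *state* consists of the channels, the energy arrivals and any common randomness. It is known to all nodes. A device's signal may be any function of its message, its private randomness and the state. A policy is *online* if the signals in round $t$ use the state only up to that round. Channel outputs are not fed back during an aggregation.

### C. Energy Update Model

Energy is measured per symbol. Device $k$ starts with a full battery of capacity $E_{\max}$, which evolves as

$$E_k^{t+1}=\min\{E_k^t-S_k^t+A_k^t,\ E_{\max}\},\qquad \|\boldsymbol x_k^t\|^2/n\le S_k^t\le E_k^t. \tag{2}$$

Here $S_k^t$ is the energy withdrawn and $A_k^t\ge0$ is the harvested energy available for transmission. The arrivals are independent and identically distributed (i.i.d.) over $t$, are independent of the fading, and have mean $P_k$. We put $P=\min_k\sigma_k^2P_k$. The *symmetric Rayleigh* case is $\bar{\boldsymbol h}_k=\boldsymbol 0$, $\sigma_k=1$ and $P_k=P$ for all $k$.

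## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

The following standard estimate explains why the aggregation rate is the relevant quantity.

**Assumption 1.** *$F$ is $\beta$-smooth with minimum $F^\star$, $\|\nabla F\|^2\ge2\mu(F-F^\star)$, and $\|\nabla F_k\|^2\le\kappa$ for every $k$.*

**Proposition 1.** *Suppose that each gradient entry is rounded to the nearest of $Q\ge2$ equally spaced levels spanning $[-\sqrt\kappa,\sqrt\kappa]$, and that the BS recovers the sum of the level indices. Under Assumption 1 and with step size $1/\beta$, the model after $i$ iterations satisfies*

$$F(\boldsymbol w^i)-F^\star\le\Big(1-\frac\mu\beta\Big)^i\big(F(\boldsymbol w^0)-F^\star\big)+\frac{d\kappa}{2\mu(Q-1)^2}. \tag{3}$$

*Proof.* The error $\boldsymbol\varepsilon$ in the average gradient has $\|\boldsymbol\varepsilon\|^2\le d\kappa/(Q-1)^2$. By smoothness, one step changes $F$ by at most $(\|\boldsymbol\varepsilon\|^2-\|\nabla F\|^2)/(2\beta)$. Apply Assumption 1 and iterate. □

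**Remark 1.** *Indices can be packed as base-$KQ$ digits into symbols of a large prime field, where they add without carries. Common random offsets make the messages uniform. At rate $R$, an iteration thus takes about $d\log(KQ)/R$ symbols for large $d$, and the error floor in (3) decays as $e^{-2NR/d}$.*

### B. Problem Formulation

A rate $R$ is *achievable* if, for some finite $E_{\max}$, there is a sequence of codes with $T\to\infty$, $\log|\mathbb G|\ge NR$ and vanishing probability of decoding $u$ incorrectly. The round length $n$ may grow along the sequence. The *computation capacity* $C$ is the supremum of the achievable rates.

We also classify receivers. Fix the state, and split every round into slots of $n'$ symbols, giving $D=N/n'$ slots in total. Stacking the slots turns (1) into

$$\boldsymbol Y=\sum_k\boldsymbol H_k\boldsymbol X_k+\boldsymbol Z, \tag{48}$$

where $\boldsymbol X_k\in\mathbb C^{D\times n'}$, and $\boldsymbol H_k\in\mathbb C^{MD\times D}$ is block diagonal with the channel vectors of device $k$ as its blocks. Write $O_k=(u_k,\boldsymbol X_k)$.

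**Definition 1** (Width)**.** *A sequence of codes has width $q$ with $r$ stages if the following holds with probability tending to one over the state. For some slot length, there are matrices $\boldsymbol\Xi_1,\ldots,\boldsymbol\Xi_r$, each with at most $q$ orthonormal rows, and finite-valued functions $c_1,\ldots,c_r$ of $(O_1,\ldots,O_K)$ such that:*

*a) The stages are decodable in order and determine the sum:*

$$\sum_{i=1}^rH(c_i\mid\boldsymbol\Xi_i\boldsymbol Y,c_{<i})+H(u\mid c_1,\ldots,c_r)=o(N). \tag{4}$$

*b) Each device is new in at most $D$ stages. Device $k$ is new in stage $i$ if $c_i$ is not determined by $c_{<i}$ and $(O_l)_{l\ne k}$.*

We denote by $C_1$ the supremum of the rates achievable with width one.

**Remark 2.** *Condition b) is automatic when the receiver decodes linear combinations $c_i=\sum_k\boldsymbol A_{ik}\boldsymbol X_k$. Indeed, device $k$ can be new only when $\boldsymbol A_{ik}$ enlarges the row space of its earlier coefficients, which happens at most $D$ times. Width one therefore covers zero forcing, successive cancellation and integer forcing, with arbitrary codebooks and arbitrary precoding across rounds. Every reliable code has width at most $MD$, since one may take a single stage with $c_1=u$.*

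## IV. Proposed Online Alignment Algorithm

The policy has three ingredients: reflections of the channel, a code for sums, and an online rule for matching rounds. For $K\ge M$ and an integer $1\le L\le M/2$, define

$$\Gamma_L=\max\Big\{\frac{M^2}{8KL^2},\ \frac2L\log\frac M{2L}\Big\}. \tag{5}$$

### A. Channel Reflections

Split the devices into $M/2$ groups of size $s=2K/M$, ignoring rounding. The average channel of a group has squared norm about $M/s=M^2/(2K)$. Changing the sign of every group average, while keeping the deviations from it, leaves the law of $\boldsymbol G$ unchanged.

Suppose that each device sends a signal in one round and its negative in a round with the reflected channel. When the BS adds the two outputs, the deviations cancel. All devices in a group then share one channel vector, and the $M/2$ groups can be separated by zero forcing.

For very large $K$, it is better to reflect the strongest entry of each channel vector, whose squared magnitude is about $\log M$. The next proposition covers both constructions and allows $L$ signals to share $L+1$ rounds.

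**Proposition 2.** *There are maps $\Phi_1,\ldots,\Phi_L$ of $\mathbb C^{M\times K}$ that preserve the law of $\boldsymbol G$ and are almost surely involutions, together with the following measurable functions of $\boldsymbol G$: for each $\ell$, a partition $\{\mathcal G_{\ell j}\}_j$ of the devices; unit vectors $\boldsymbol m_{\ell j}$, at most $M$ in total; and nonzero scalars $b_{k\ell}$. They satisfy*

$$\boldsymbol m_{\ell j}^{\mathsf H}(\Phi_{\ell'}\boldsymbol G-\boldsymbol G)\boldsymbol e_k\,b_{k\ell'}=\mathbb 1\{\ell'=\ell,\ k\in\mathcal G_{\ell j}\},\qquad \mathbb E|b_{k\ell}|^2\le\frac1{2L\Gamma_L}. \tag{6}$$

*Proof.* See Appendix A. □

Let $\Phi_0$ be the identity, and consider $L+1$ rounds with scattered components $\Phi_0\boldsymbol G,\ldots,\Phi_L\boldsymbol G$. Given codewords $\boldsymbol s_{k1},\ldots,\boldsymbol s_{kL}$ and a target signal-to-noise ratio $\rho$, device $k$ sends

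$$\boldsymbol x_k(\ell)=\frac{\sqrt{(L+1)\rho}}{\sigma_k}\,b_{k\ell}\boldsymbol s_{k\ell}\quad(1\le\ell\le L),\qquad \boldsymbol x_k(0)=-\sum_{\ell=1}^L\boldsymbol x_k(\ell). \tag{7}$$

These signals add up to zero. The part $\bar{\boldsymbol h}_k+\sigma_k\boldsymbol g_k$ that is common to the rounds therefore cancels from the sum of the outputs, and (6) gives

$$\frac{\boldsymbol m_{\ell j}^{\mathsf H}\sum_{\ell'=0}^L\boldsymbol Y(\ell')}{\sqrt{(L+1)\rho}}=\sum_{k\in\mathcal G_{\ell j}}\boldsymbol s_{k\ell}^{\mathsf T}+\boldsymbol z^{\mathsf T},\qquad\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I/\rho). \tag{8}$$

### B. Decoding the Group Sums

The BS decodes each group sum in (8) before adding the groups. This order matters, because adding the noisy streams would also add their noise powers and lose the gain. We use the compute-and-forward rate of [3] in a form that tolerates small channel mismatch.

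**Proposition 3.** *Let $0<R_0<\log\rho_0$. For large $n$, there is a code with common randomness that maps a uniform message in $\mathbb F_p^a$ to $\boldsymbol s\in\mathbb C^n$, where $p=p(n)\to\infty$ is prime, $a\log p\ge nR_0$ and $\|\boldsymbol s\|^2\le n$. For any fixed number of encodings, the following hold with probability $1-o(1)$.*

*a) Distinct encodings satisfy $|\boldsymbol s^{\mathsf H}\boldsymbol s'|=o(n)$.*

*b) From $\sum_{k\in\mathcal G}\boldsymbol s_k+\boldsymbol z$, the BS recovers the sum of the codewords in $\mathcal G$ and the sum of their messages. Here $\boldsymbol z$ is any function of the codewords and of independent noise such that $\|\boldsymbol z\|^2\le n/\rho_0$ with probability $1-o(1)$.*

*Proof.* See Appendix B. □

### C. Online Matching of Rounds

Exact reflections occur with probability zero, so we quantize $\boldsymbol G$ into finitely many *types* $\tau$. Each type has a representative $\boldsymbol G_\tau$ and a quota $N_\tau$ of tuples of $L+1$ rounds. Each tuple carries $L$ codewords per device, assigned in advance, and uses the coefficients of $\boldsymbol G_\tau$. Appendix C specifies the types, the quotas and the energy charged for a round.

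> **Algorithm 1:** Online alignment across rounds.
>
> **for** $t=1,\ldots,T$ **do**
> 1. Draw $\ell$ uniformly from $\{0,\ldots,L\}$ and find the type $\tau$ of $\Phi_\ell\boldsymbol G^t$.
> 2. Skip the round if it has no type, if label $(\tau,\ell)$ has already been used $N_\tau$ times, or if some battery is below the largest possible charge.
> 3. Otherwise, if this is the $i$-th use of $(\tau,\ell)$, every device sends the signal $\boldsymbol x_k(\ell)$ of tuple $(\tau,i)$.
>
> **end**
>
> **Output:** For each tuple and each $\ell$, decode the group sums in (8) and add them over $j$.

### D. Theoretical Performance Analysis

**Theorem 1.** *Let $K\ge M$ and $1\le L\le M/2$. In the Rician model of Section II, every positive rate*

$$R<\frac L{L+1}\log(P\Gamma_L) \tag{9}$$

*is achievable by Algorithm 1 with a finite battery. The policy is online, includes every device in the sum, and has width one with at most $MD$ stages.*

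*Proof.* See Appendix C. □

**Remark 3.** *The batteries pay for the unequal costs of the rounds in (7), so that only the mean cost matters. The number of types is at least exponential in $MK$, and so is the horizon that the algorithm needs.*

## V. Converse Bounds

The following bounds allow arbitrary encoders with noncausal knowledge of the state.

**Theorem 2.** *In the symmetric Rayleigh case, let $R$ be achievable, and put $f(x)=2\log(1+\sqrt{12Px})$.*

*a) For every code, $R\le\log(1+MP)+1/(2\sqrt M)$.*

*b) If the BS retains only $D$ orthonormal linear combinations of the $MD$ rows of $\boldsymbol Y$, such as one beam per slot, then $R\le\frac18+f(1+M/K)$.*

*c) If the codes have width $q$ with at most $\nu MD$ stages, where $\nu\ge1$, then*

$$R\le\frac18+f\Big(q\Big[\frac{\nu M^2}K+\log(e\nu M)\Big]\Big). \tag{10}$$

*d) If the codes have width $q$ with any number of stages, then, with $J=\min\{K,M^2\}$ and $\nu=1+2\log(1+36JP)$,*

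$$R\le\frac58+f\Big(q\Big[\frac{\nu M^2}J+\log(e\nu M)\Big]\Big). \tag{11}$$

*Proof.* See Appendix D. □

**Remark 4.** *Parts c) and d) rest on a count. If about $MD$ streams serve $K$ devices in about $D$ stages each, a typical stream is shared by $s=K/M$ devices. No beam can give all members of such a group a gain above order $M/s+\log(eK/s)$, which is the order of $\Gamma$.*

## VI. Performance Comparison

Combining the two theorems gives the following laws.

**Corollary 1.** *Consider the symmetric Rayleigh case with $K\ge M$, and put $\Gamma=M^2/K+\log M$. In a) and b), $P>0$ is fixed and $M\to\infty$.*

*a) Uniformly in $K$,*

$$C\ge C_1\ge\log\Gamma-2\log\log\Gamma-O(1). \tag{12}$$

*Hence $C=(1+o(1))\log M$ if $K=M^{1+o(1)}$. If $K=O(M)$, the gap to the cut-set bound is at most $2\log\log M+O(1)$.*

*b) If $K=M^{\alpha+o(1)}$ with $1\le\alpha<2$, then $C_1=(2-\alpha+o(1))\log M$. If $K\ge M^2$, then $C_1=(1+o(1))\log\log M$.*

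*c) Let $R\ge1$ and $M\ge16R^2$. Let $P^\star$ be the infimum of the harvested powers for which $R$ is achievable with width one and at most $MD$ stages. There are absolute constants $a_1,a_2>0$ such that*

$$a_1\frac{e^R}\Gamma\le P^\star\le a_2\frac{R^2e^R}\Gamma. \tag{13}$$

*Proof.* See Appendix E. □

Table I compares the policy with two benchmarks. The entries for one beam follow from Theorem 2b). Those for decoding all devices follow from the sum-rate bound (19).

**TABLE I.** First-order rates under symmetric Rayleigh fading, for fixed $P$ and $M\to\infty$

| Devices | One beam | Decode all | Algorithm 1 | Width-one bound | Cut-set bound |
|---|---|---|---|---|---|
| $K=\lambda M$, $\lambda>1$ | $O(1)$ | $\le\lambda^{-1}\log M$ | $\log M$ | $\log M$ | $\log M$ |
| $K=M^\alpha$, $1<\alpha<2$ | $O(1)$ | $o(1)$ | $(2-\alpha)\log M$ | $(2-\alpha)\log M$ | $\log M$ |
| $K\ge M^2$ | $O(1)$ | $o(1)$ | $\log\log M$ | $\log\log M$ | $\log M$ |

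## VII. Conclusions

Coding across fading rounds gives over-the-air FL an array gain of order $M^2/K+\log M$ for $K\ge M$, with an online policy and finite batteries. Under symmetric Rayleigh fading, the resulting rate is first-order optimal over all codes when $K=M^{1+o(1)}$. In the other regimes of Table I, it is first-order optimal among receivers of width one. We have not shown that receivers of unbounded width obey the same law, nor that an exponential delay is necessary.

## Appendix

### A. Proof of Proposition 2

We give one construction for each term of (5) and use the one with the larger term.

*1) Reflecting group components.* Split the devices into $U=\lfloor M/(2L)\rfloor\ge M/(4L)$ fixed groups whose sizes differ by at most one. Since $K\ge M$, each size $s_j$ satisfies $L\le s_j\le2K/U\le8KL/M$. Every $\ell$ uses this partition.

Let $\boldsymbol G_j$ contain the columns of group $j$. Choose $L$ orthogonal vectors $\boldsymbol f_{\ell j}\in\mathbb C^{s_j}$ with entries of modulus one, for example columns of the Fourier matrix. Define

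$$\boldsymbol v_{\ell j}=\boldsymbol G_j\boldsymbol f_{\ell j}/s_j,\qquad(\Phi_\ell\boldsymbol G)_j=\boldsymbol G_j-2\boldsymbol v_{\ell j}\boldsymbol f_{\ell j}^{\mathsf H}.$$

The map $\Phi_\ell$ is right multiplication by a unitary involution, so it preserves the law of $\boldsymbol G$. The $UL\le M/2$ vectors $\boldsymbol v_{\ell j}$ are independent, with laws $\mathcal{CN}(\boldsymbol 0,\boldsymbol I/s_j)$.

Project $\boldsymbol v_{\ell j}$ onto the orthogonal complement of the other $UL-1$ vectors. Write the projection as $a_{\ell j}\boldsymbol m_{\ell j}$, with $a_{\ell j}>0$ and $\|\boldsymbol m_{\ell j}\|=1$. For device $k$ in group $j$, set $b_{k\ell}=-f_{\ell j}(k)/(2a_{\ell j})$. The identity in (6) follows.

The variable $s_ja_{\ell j}^2$ has the Gamma law with shape $M-UL+1$ and scale one. Therefore

$$\mathbb E|b_{k\ell}|^2=\frac{s_j}{4(M-UL)}\le\frac{4KL}{M^2}.$$

This equals $1/(2L\Gamma_L)$ when the first term of (5) is the maximum.

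*2) Reflecting strongest entries.* Choose $L$ disjoint subarrays of $m=\lfloor M/L\rfloor\ge2$ antennas each. Let $a_{k\ell}$ be the entry of $\boldsymbol g_k$ of largest modulus in subarray $\ell$, and let $\Phi_\ell$ change its sign for every $k$. This leaves all moduli unchanged. The phases are uniform and independent given the moduli, so $\Phi_\ell$ is an involution that preserves the law.

For an antenna $j$ in subarray $\ell$, let $\mathcal G_{\ell j}$ contain the devices whose selected entry is at $j$. Set $\boldsymbol m_{\ell j}=\boldsymbol e_j$ and $b_{k\ell}=-1/(2a_{k\ell})$. Again the identity in (6) holds.

The maximum of $m$ independent unit exponential variables has the law of $\sum_{i\le m}\xi_i/i$, where the $\xi_i$ are independent unit exponentials. Put $\chi=\sum_{i\le m}1/i$. Since $1+x/i\ge(1+x)^{1/i}$,

$$\mathbb E|a_{k\ell}|^{-2}=\int_0^\infty\prod_{i\le m}\Big(1+\frac xi\Big)^{-1}dx\le\int_0^\infty(1+x)^{-\chi}dx=\frac1{\chi-1}.$$

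Finally, $\chi-1\ge\log\frac{m+1}2\ge\log\frac M{2L}$. This gives the bound in (6) when the second term of (5) is the maximum. □

### B. Proof of Proposition 3

We use random binning in the manner of [12]. Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\mathcal B$ be the set of points of the grid $\delta\mathbb Z^{2n}$ with norm at most $\sqrt n$. Let $\Lambda$ be the largest number of grid points in any ball of radius $\sqrt{n/\rho_0}$. A grid cube has half-diagonal at most $\delta\sqrt n$, so comparing volumes gives

$$\frac{|\mathcal B|}\Lambda\ge\Big(\frac{1-\delta}{\rho_0^{-1/2}+\delta}\Big)^{2n}.$$

Fix $\delta,\epsilon>0$ so that the right side is at least $e^{n(R_0+4\epsilon)}$.

Choose a prime $p>2\sqrt n/\delta$ with $p=O(\sqrt n)$. Distinct grid points in a ball of radius at most $\sqrt n$ then have distinct residues $\boldsymbol s/\delta\bmod p$. Since $\log p=o(n)$, there are integers $a,a'$ with

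$$p^a\ge e^{nR_0},\qquad p^{a'}\ge\Lambda e^{\epsilon n},\qquad p^{a+a'}\le|\mathcal B|e^{-\epsilon n}.$$

The common randomness consists of a uniform linear map $\Psi=(\Psi_1,\Psi_2):\mathbb F_p^{2n}\to\mathbb F_p^a\times\mathbb F_p^{a'}$ and a fresh uniform $v\in\mathbb F_p^{a'}$ for each encoding. To encode a message $y$, choose $\boldsymbol s$ uniformly among the points of $\mathcal B$ with $\Psi(\boldsymbol s/\delta)=(y,v)$. Use $\boldsymbol s=\boldsymbol 0$ if there are none.

Compare this with an ideal experiment, in which $\boldsymbol s$ is uniform on $\mathcal B$ and independent of $\Psi$, and $(y,v)$ is defined as $\Psi(\boldsymbol s/\delta)$. The leftover hash lemma [13] states that, for a two-universal family such as $\Psi$, the two laws of $(\Psi,y,v)$ differ in total variation by at most $\frac12\sqrt{p^{a+a'}/|\mathcal B|}=o(1)$. The conditional law of $\boldsymbol s$ is the same in both experiments whenever a preimage exists. The distances add over a fixed number of encodings, so it suffices to analyze the ideal experiment.

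By symmetry, $\mathbb E\boldsymbol s\boldsymbol s^{\mathsf H}$ is a multiple of the identity with trace at most $n$. Thus $\mathbb E|\boldsymbol s^{\mathsf H}\boldsymbol s'|^2\le n$, which proves a).

For b), the BS lists the grid points within distance $\sqrt{n/\rho_0}$ of its observation. With probability $1-o(1)$, the list contains the true sum. The list is independent of $\Psi$, and the BS knows that $\Psi_2$ maps the scaled true sum to $\sum_kv_k$. Each other listed point passes this test with probability $p^{-a'}$, so the error probability is at most $e^{-\epsilon n}+o(1)$. Applying $\Psi_1$ then gives the sum of the messages. □

### C. Proof of Theorem 1

Choose $1<\rho_0<\rho<P\Gamma_L$, $R_0<\log\rho_0$ and a small $\epsilon>0$ such that

$$(1-\epsilon)^3\frac{LR_0}{L+1}>R,\qquad(1+\epsilon)\rho<P\Gamma_L.$$

*1) Types.* Choose a bounded set of matrices, of probability at least $1-\epsilon$, on which all $|b_{k\ell}|$ are bounded. Partition it into finitely many cells. Within each cell, require the device partitions to be constant, and require every $\Phi_\ell\boldsymbol G$ and $b_{k\ell}$ to vary by at most $\eta$. The types are the cells of positive probability $\pi_\tau$, and $\boldsymbol G_\tau$ is any point of cell $\tau$ at which Proposition 2 applies. Set

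$$N_\tau=\big\lfloor(1-\epsilon)^2\pi_\tau T/(L+1)\big\rfloor.$$

Each $\Phi_\ell$ preserves the law, so the labels in step 1 are i.i.d. and equal $(\tau,\ell)$ with probability $\pi_\tau/(L+1)$. Each $\Phi_\ell$ is also an involution, so a round with this label has $\boldsymbol G^t$ within $\eta$ of $\Phi_\ell\boldsymbol G_\tau$.

*2) Energy.* For label $(\tau,\ell)$ with $\ell\ge1$, charge device $k$ the amount $(L+1)\rho|b_{k\ell}|^2/\sigma_k^2$, evaluated at $\boldsymbol G_\tau$. For $\ell=0$, charge $1+\epsilon$ times the sum of these $L$ amounts. By Proposition 3a), the charges cover the signals (7) with probability $1-o(1)$. A device whose signal would exceed its charge stays silent, and we count this as an error. The full charge is withdrawn in every used round, so battery levels depend only on the state.

Let $B_k^t$ be the charge for the label of round $t$, whether or not that round is used, and let $B_k^t=0$ if it has no type. These variables are i.i.d. over $t$ and bounded by some $B_{\max}$. By (6), for small $\eta$,

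$$\mathbb EB_k^t\le\frac{(2+\epsilon)\rho}{\sigma_k^2}\sum_{\ell=1}^L\mathbb E|b_{k\ell}|^2+O(\eta)\le\frac{(1+\epsilon)\rho}{\sigma_k^2\Gamma_L}+O(\eta)<P_k.$$

Extend the i.i.d. sequences to negative times. Induction in (2) gives

$$E_{\max}-E_k^t\le W_k^t:=\sup_{j\ge0}\sum_{i=1}^j\big(B_k^{t-i}-A_k^{t-i}\big).$$

The increments have negative mean, so $W_k^t$ is finite, stationary and ergodic. Choose $E_{\max}$ such that $\Pr(W_k^t>E_{\max}-B_{\max})\le\epsilon/(2K)$ for every $k$. By the ergodic theorem, the limiting fraction of rounds that fail the battery test is at most $\epsilon/2$.

The battery test depends only on the past, so the labels of the rounds that pass it are still i.i.d. By the law of large numbers, all quotas are filled with probability tending to one as $T\to\infty$.

*3) Decoding.* Fix $T$ and let $n\to\infty$, using the code of Proposition 3 for every codeword. In a completed tuple, (8) holds with an additional mismatch term of norm $O(\eta\sqrt n)$. The implied constant does not depend on $n$, $T$ or $\eta$. Since $\rho_0<\rho$, a small $\eta$ keeps the total squared disturbance below $n/\rho_0$ with probability $1-o(1)$.

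Proposition 3b) now recovers every group sum. For each $\ell$ the groups partition the devices, so adding over $j$ gives the sum over all devices. The total number of nats delivered is at least $nR_0L\sum_\tau N_\tau$, which exceeds $NR$ for large $T$.

*4) Width.* Take one slot per round, so that $D=T$. Use one stage for each combiner in (8), and let $c_i$ be the corresponding sum of codewords. Each tuple has at most $M$ stages, and each device appears in $L$ of them. There are thus at most $MD$ stages, and each device is new in at most $D$. Each $c_i$ takes $e^{O(n)}$ values. Letting $n$ grow fast enough with $T$, Markov's and Fano's inequalities give (4) with probability tending to one over the state. □

### D. Proof of Theorem 2

We fix states along which the conditional error probability vanishes, the assumed receiver structure holds, and the empirical averages used below converge. This is possible because each condition holds with probability tending to one. Given the state, the $O_k$ are independent. By (2),

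$$\boldsymbol\Sigma_k:=\mathbb E[\boldsymbol X_k\boldsymbol X_k^{\mathsf H}]/n'\quad\text{satisfies}\quad\operatorname{tr}\boldsymbol\Sigma_k\le D(P+o(1)).$$

*1) Part a).* Reveal all devices except the first, and let $p_t$ be its mean power in round $t$. Fano's inequality and the Gaussian entropy bound give

$$R\le\frac1T\sum_t\log\big(1+p_t\|\boldsymbol h_1^t\|^2\big)+o(1).$$

Each term is at most $\log(1+Mp_t)+(\|\boldsymbol h_1^t\|^2/M-1)^+$. The variable $\|\boldsymbol h_1^t\|^2/M$ has mean one and variance $1/M$, so the last term has mean at most $1/(2\sqrt M)$. Jensen's inequality proves a). The same argument shows that $\log|\mathbb G|=O(N)$.

*2) A bound for all groups.* We consider only the first $J$ devices, where $J=K$ in b) and c), and $J=\min\{K,M^2\}$ in d). Put

$$\varphi(s)=12\big(M+s\log(eJ/s)\big).$$

Let $\omega_t\ge1$ be the least number such that

$$\|\boldsymbol G^t_{\mathcal S}\|^2\le\omega_t\,\varphi(|\mathcal S|)\quad\text{for all nonempty }\mathcal S\subseteq\{1,\ldots,J\}, \tag{14}$$

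where $\boldsymbol G^t_{\mathcal S}$ contains the columns in $\mathcal S$.

A real standard Gaussian $M\times s$ matrix has expected norm at most $\sqrt M+\sqrt s$ [14]. Splitting into real and imaginary parts and applying Gaussian concentration gives, for $|\mathcal S|=s$,

$$\Pr\big(\|\boldsymbol G_{\mathcal S}\|>\sqrt{2M}+\sqrt{2s}+y\big)\le e^{-y^2}.$$

Take $y^2=2s\log(eJ/s)+x$ and sum over all sets, using $\binom Js\le(eJ/s)^s$. With probability at least $1-e^{-x}$, every set then satisfies $\|\boldsymbol G_{\mathcal S}\|^2\le\varphi(s)+3x$. Since $\varphi(s)\ge24$, we obtain $\Pr(\omega_t>1+x/8)\le e^{-x}$. Hence $\mathbb E\log\omega_t\le1/8$, and

$$\frac1T\sum_t\log\omega_t\le\frac18+o(1). \tag{15}$$

*3) A bound for one device.* In b), use a single stage with $c_1=u$ and $q=D$. In b) and c), call every stage *heavy* and put $\theta=0$. In d), put $\theta=1/2$ and call stage $i$ heavy if $H(c_i\mid c_{<i},O_{>J})>n'/2$.

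For $k\le J$, let $\mathcal I_k$ be the set of heavy stages in which device $k$ is new. For each stage, define

$$\tilde{\boldsymbol Y}_i=\boldsymbol\Xi_i\sum_l\boldsymbol H_l\boldsymbol X_l+\tilde{\boldsymbol Z}_i,$$

with standard Gaussian noise that is independent across stages. The pair $(c_{\le i},\tilde{\boldsymbol Y}_i)$ has the same law as $(c_{\le i},\boldsymbol\Xi_i\boldsymbol Y)$, so (4) also holds for these outputs. This is the same-marginals device of [15].

Write $c=(c_1,\ldots,c_r)$ and $O_{-k}=(O_l)_{l\ne k}$. Expand $H(c\mid\tilde{\boldsymbol Y}_{\mathcal I_k},O_{-k})$ by the chain rule. Stages in which device $k$ is not new contribute zero. Stages in $\mathcal I_k$ contribute $o(N)$ in total by (4). The remaining stages number at most $D$ and contribute at most $\theta n'$ each. Since $H(u\mid O_{-k})=\log|\mathbb G|$, it follows that

$$NR\le H(c\mid O_{-k})+o(N)\le\theta N+n'\log\det\big(\boldsymbol I+\boldsymbol B_k\boldsymbol\Sigma_k\boldsymbol B_k^{\mathsf H}\big)+o(N), \tag{16}$$

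where $\boldsymbol B_k$ stacks the matrices $\boldsymbol\Xi_i\boldsymbol H_k$ for $i\in\mathcal I_k$.

Write $\boldsymbol B_k=\tilde{\boldsymbol B}_k\boldsymbol\Omega^{1/2}$, where the diagonal matrix $\boldsymbol\Omega$ assigns $\omega_t$ to each slot of round $t$. Let $\alpha_j$, $\omega_{(j)}$ and $\lambda_j$, for $j\le D$, be the decreasingly ordered eigenvalues of $\tilde{\boldsymbol B}_k^{\mathsf H}\tilde{\boldsymbol B}_k$, $\boldsymbol\Omega$ and $\boldsymbol\Sigma_k$.

Horn's inequality states that the singular values of a product are weakly log-majorized by the products of the ordered singular values [16, Sec. 3.3]. As $x\mapsto\log(1+e^x)$ is increasing and convex, the log-determinant in (16) is at most

$$\sum_j\log\big(1+\alpha_j\omega_{(j)}\lambda_j\big)\le\sum_j\log\omega_{(j)}+2\sum_j\log\big(1+\sqrt{\alpha_j\lambda_j}\big).$$

Using (15), Jensen's inequality and the Cauchy–Schwarz inequality, we obtain

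$$R\le\theta+\frac18+2\log\Big(1+\sqrt{(P+o(1))\|\tilde{\boldsymbol B}_k\|_F^2/D}\Big)+o(1). \tag{17}$$

*4) Counting the shared streams.* Let $\mathcal S_i=\{k\le J:i\in\mathcal I_k\}$ and $s_i=|\mathcal S_i|$. By Definition 1b), $\sum_is_i\le JD$.

Consider one row of $\boldsymbol\Xi_i$, and split it into its $D$ blocks of length $M$. Their squared norms add up to one. Applying (14) in each slot shows that this row contributes at most $\varphi(s_i)$ to $\sum_k\|\tilde{\boldsymbol B}_k\|_F^2$. Thus

$$\sum_{k\le J}\|\tilde{\boldsymbol B}_k\|_F^2\le q\sum_{i:\,s_i\ge1}\varphi(s_i). \tag{18}$$

In b), the right side is at most $D\varphi(K)=12D(M+K)$. Applying (17) to the device with the smallest norm proves b).

Now suppose that there are at most $\nu MD$ heavy stages. The inequality $1+\log y\le y$, with $y=J/(\nu Ms)$, gives

$$s\log(eJ/s)\le s\log(\nu M)+\frac J{\nu M}.$$

The right side of (18) is therefore at most $12qD\big(\nu M^2+J\log(e\nu M)\big)$. Some device then has

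$$\|\tilde{\boldsymbol B}_k\|_F^2/D\le12q\big(\nu M^2/J+\log(e\nu M)\big),$$

and (17) proves c).

*5) Part d).* It remains to count the heavy stages. Since $J\le M^2$, (14) gives $\|\boldsymbol h_k^t\|^2\le36M\omega_t$ for $k\le J$. The Gaussian entropy bound, Jensen's inequality and (15) yield

$$I(\boldsymbol X_1,\ldots,\boldsymbol X_J;\boldsymbol Y\mid O_{>J})\le MN\Big(\log(1+36JP)+\frac18+o(1)\Big). \tag{19}$$

By (4), $H(c\mid O_{>J})$ exceeds this mutual information by at most $o(N)$. Each heavy stage contributes more than $n'/2$ to that entropy. There are thus eventually at most $\nu MD$ heavy stages, for the value of $\nu$ in d). Step 4 with $\theta=1/2$ completes the proof. □

### E. Proof of Corollary 1

If $M\ge4L^2$, then $\log\frac M{2L}\ge\frac12\log M$, and (5) gives

$$\Gamma_L\ge\frac\Gamma{16L^2}. \tag{20}$$

For a), take $L=\lceil\log\Gamma\rceil$. This choice satisfies $M\ge4L^2$ for large $M$, because $\Gamma\le M+\log M$. Theorem 1 and (20) give (12), and Theorem 2a) gives the matching upper bound.

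For b), the lower bounds follow from (12). The upper bounds follow from (11) with $q=1$, since $\nu=O(\log M)$ for fixed $P$.

For c), take $L=\lceil R\rceil\le2R$. Then $R(L+1)/L\le R+1$, so Theorem 1 and (20) show that any $P>64R^2e^{R+1}/\Gamma$ suffices. Conversely, (10) with $q=\nu=1$ gives

$$P\ge\frac{\big(e^{(R-1/8)/2}-1\big)^2}{12(\Gamma+1)}.$$

For $R\ge1$ and $M\ge16$, this is at least an absolute constant times $e^R/\Gamma$. □
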